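# Parametric analysis of setup cost in the economic lot-sizing model with speculative motives and backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans showed how to compute in linear time how far all setup costs of an economic lot-sizing problem can be shifted before a given solution stops being optimal, provided that there are no speculative motives and no backlogging. We remove both restrictions. For $T$ periods with arbitrary non-negative demands and costs, we find the critical shift and the next optimal solution with $O(T\log^5T)$ arithmetic operations. The setup costs may also move at different rates, if these are integers bounded by a polynomial in $T$. For a common shift we obtain linear time when backlogging is allowed but there is no speculative motive either to hold inventory or to backlog. With speculative motives, linear time is impossible in the algebraic computation tree model.

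*Keywords:* Economic lot-sizing; Backlogging; Parametric analysis; Stability; Strongly polynomial algorithms

## 1. Introduction

The economic lot-sizing problem goes back to Wagner and Whitin [1]. For a horizon of $T$ periods it can be solved in $O(T\log T)$ time, with or without backlogging [2–5]. Less is known about the time needed to decide how long a solution remains optimal when all setup costs change together. Van Hoesel and Wagelmans [6] gave a linear time algorithm for the model without speculative motives and without backlogging. It relies on the fact that the next optimal solution can be chosen to have one more setup and to interlace the current one. They asked whether similar results hold with backlogging.

With speculative motives this structure disappears: the number of setups can jump by about $T/2$ at a single parameter value. For that case the best strongly polynomial bounds we know of are at least quadratic in $T$.

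Our main result is a deterministic $O(T\log^5T)$ algorithm for the general model, with speculative motives and backlogging (Theorem 2). It allows setup costs $f_i-\lambda g_i$, where the rates $g_i$ are polynomially bounded integers of either sign. A common shift is the case $g\equiv\pm1$. We also answer the question of [6]. If there are no speculative motives for holding or for backlogging, then interlacing, convexity in the number of setups and the linear time bound for a common shift all remain valid (Theorems 3 and 4). In the general model, $\Omega(T\log T)$ operations are needed in an algebraic computation tree (Theorem 5).

Section 2 describes the model and its shortest path formulation. Section 3 develops the main algorithm. Section 4 compares it with earlier work and contains the other results. Section 5 lists some open problems.

## 2. The economic lot-sizing problem with backlogging

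For every period $i\in\{1,\dots,T\}$ we are given the following non-negative real numbers:

- $d_i$: the demand,
- $p_i$: the unit production cost,
- $f_i$: the setup cost,
- $h_i$: the cost per unit in stock at the end of the period,
- $b_i$: the cost per unit backlogged at the end of the period.

Total demand is positive, and there is no stock or backlog at either end of the horizon. In the parametric problem the setup costs are $f_i-\lambda g_i$ with $\lambda\in[0,\Lambda]$, and they are non-negative on this range. The $g_i$ are integers with $|g_i|\le\Gamma$, where $1\le\Gamma\le T^{O(1)}$. Running times count arithmetic operations and comparisons.

By a result of Zangwill [7], some optimal solution partitions the horizon into blocks of consecutive periods and produces the demand of each block in one period of that block. We call such a solution a *plan* and charge one setup per block. Let $V(\lambda)$ be the least cost of a plan.

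The model of [6], in which $d_1>0$ and backlogging is forbidden, is a special case. Choose all $b_i$ larger than
$$\Big(\sum_i(f_i+\Lambda|g_i|)+\big(\max_ip_i+\sum_ih_i\big)\sum_id_i\Big)\Big/\min\{d_i:d_i>0\}.$$
Then every plan with a positive backlog costs more than every plan without one.

Define $D_i=\sum_{t\le i}d_t$, $H_i=\sum_{t<i}h_t$ and $B_i=\sum_{t<i}b_t$. We use a network with nodes $0,\dots,n$, where $n=2T$. Node $2j$ represents the end of a block in period $j$, and node $2i-1$ represents production in period $i$. There is an arc $(u,v)$ whenever $u<v$ and the two nodes have opposite parity. The lengths are
$$w_{2j,\,2i-1}=f_i-\lambda g_i+\sum_{t=j+1}^{i-1}d_t(p_i+B_i-B_t),\qquad w_{2i-1,\,2j}=\sum_{t=i}^{j}d_t(p_i+H_t-H_i).$$
Plans with $q$ setups correspond to paths from $0$ to $n$ with $2q$ arcs. Expanding the sums gives
$$w_{uv}=\alpha_u+\beta_v+x_uy_v,\tag{1}$$
where
$$x_{2j}=-D_j,\qquad y_{2j}=D_j,\qquad \alpha_{2j}=\sum_{t\le j}d_tB_t,\qquad \beta_{2j}=\sum_{t\le j}d_tH_t,$$
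$$x_{2i-1}=p_i-H_i,\qquad y_{2i-1}=p_i+B_i,$$
$$\alpha_{2i-1}=-x_{2i-1}D_{i-1}-\beta_{2i-2},\qquad \beta_{2i-1}=f_i-\lambda g_i+y_{2i-1}D_{i-1}-\alpha_{2i-2}.$$
These coefficients are computed in linear time.

Let $F_v(\lambda)$ be the distance from $0$ to $v$, so that $V=F_n$. Each $F_v$ is concave and piecewise linear on the real line. Its slopes are integers of absolute value at most $T\Gamma$.

If $x_u\ge x_{u'}$, $y_v\le y_{v'}$ and all four arcs exist, then (1) gives
$$w_{uv}+w_{u'v'}-w_{uv'}-w_{u'v}=(x_u-x_{u'})(y_v-y_{v'})\le0.\tag{2}$$
Take a set of nodes $u$ of one parity and a set of later nodes $v$ of the other parity. Form the matrix with entries $F_u+w_{uv}$, with rows $v$ in order of non-decreasing $y_v$ and columns $u$ in order of non-increasing $x_u$. We call it a *transition matrix*. By (2) it is a Monge matrix for every $\lambda$, and the two orders do not depend on $\lambda$. The row minima of a Monge matrix can be found in time linear in the number of rows plus the number of columns [8].

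A *segment* is a set of consecutive nodes in $\{1,\dots,n\}$. The *entry functions* of a segment $S$ are
$$E_v^S(\lambda)=\min\{F_u(\lambda)+w_{uv}(\lambda): u<\min S,\ (u,v)\text{ an arc}\},\qquad v\in S,$$
where an empty minimum is $+\infty$. Thus
$$F_v=\min\Big\{E^S_v,\ \min_{u\in S,\ (u,v)\text{ an arc}}(F_u+w_{uv})\Big\},\qquad v\in S.\tag{3}$$

The letters $I$ and $J$ always denote non-empty intervals of the form $[l,r)$. A function is *known on* $I$ if it is affine on $I$ (or identically $+\infty$) and its coefficients have been stored. The entry functions of $\{1,\dots,n\}$ are known everywhere, because they involve only arcs leaving node $0$.

**Lemma 1.** *Suppose the entry functions of $S$ are known on $[l,r)$. For $\mu\in[l,r)$, the affine pieces of all $F_v$, $v\in S$, immediately to the right of $\mu$ can be found in $O(|S|\log n)$ time. The same holds for the pieces immediately to the left of $\mu\in(l,r]$.*

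**Proof.** We solve (3) at $\mu+\varepsilon$ or $\mu-\varepsilon$ for an infinitesimal $\varepsilon>0$. This amounts to comparing affine functions by their values at $\mu$ and breaking ties by slope.

Start with the labels $E_v^S$ and split $S$ into two halves. Solve the first half recursively. Update the labels of the second half with the row minima of the two transition matrices from the first half to the second, one for each parity. Then solve the second half recursively. The nodes are sorted by $x$ and by $y$ once, and the sorted lists are split along with the segments. Each level of the recursion takes $O(|S|)$ time. $\square$

We call one application of Lemma 1 an *evaluation* of $S$. If predecessors are recorded, an evaluation of $\{1,\dots,n\}$ also yields a plan that is optimal at $\mu\pm\varepsilon$.

## 3. Parametric analysis

We are looking for a parameter value that is unknown, but that can be compared with any given number by solving a lot-sizing problem. In general, a *target* is a real number $\theta$ for which we can answer questions of the form "is $\mu\le\theta$?". Such a question is a *test*. Our aim is to find an interval that contains the target and on which all $F_v$ are known.

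Megiddo's parametric search [9] would do this with one test for every comparison of the dynamic program. We will instead direct almost all tests at substitute targets that are defined by short segments and are therefore cheap to test. When a substitute turns out to have been misleading, some work is repeated. The main task is to show that little work is repeated in total.

The first lemma is the pairing technique of Megiddo [10] and Dyer [11].

**Lemma 2.** *Let $N$ affine functions be divided into non-empty groups, and let $\tau\in I$ be a target. With $O(\log(N+1))$ tests and $O(N)$ further time we can find $J$ with $\tau\in J\subseteq I$ and, in each group, a function that is minimal throughout $J$.*

**Proof.** Form as many disjoint pairs as possible within each group. Consider the crossing points of pairs that lie in the interior of the current interval. If there are any, test their median and keep the part of the interval that contains $\tau$. Now at least half of all pairs do not cross in the interior. From each of these pairs, delete a function that is nowhere smaller than its partner on the interval.

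A group of size $s\ge2$ has at least $s/3$ pairs. Hence a round removes at least one sixth of the functions in such groups, and it takes time linear in their number. We repeat until every group has one function left. $\square$

**Lemma 3.** *Let $C\subseteq P$ be segments and let $\tau\in I$ be a target. Suppose that the entry functions of $P$, and the functions $F_u$ for all $u\in P$ preceding $C$, are known on $I$. With $O(\log^2n)$ tests and $O(|P|\log n)$ further time we can find $J$ with $\tau\in J\subseteq I$ on which the entry functions of $C$ are known.*

**Proof.** For $v\in C$, the function $E^C_v$ is the minimum of $E^P_v$ and the entries in row $v$ of a transition matrix whose columns are nodes of $P$ preceding $C$. There are at most two such matrices, and their entries are affine on $I$. We treat them in turn.

Suppose column $u$ is minimal in the middle row throughout the current interval. By (2), at every point of this interval each earlier row has a minimum in or before column $u$, and each later row has one in or after column $u$. This leaves two submatrices that share one column, and we treat them in the same way.

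At each of the $O(\log n)$ depths of this recursion, the middle rows of all submatrices have $O(|P|)$ entries together. We handle them by one application of Lemma 2, with one group per row. A final application compares the row minima with the finite functions $E^P_v$. $\square$

Next we define the substitute targets. Write $F_v^+$ and $F_v^-$ for the right and left derivatives of $F_v$. The *weight* of a segment $P$ on $I=[l,r)$ is
$$W_P(I)=\sum_{v\in P}\big(F_v^+(l)-F_v^-(r)\big).$$
It is the sum of all drops in slope of the functions $F_v$, $v\in P$, at points of the open interval $(l,r)$. Hence it is an integer between $0$ and $n^2\Gamma$, and it does not increase when $I$ shrinks. It is zero exactly when all these functions are affine on $I$.

If $W_P(I)>0$, the *median of $P$ in $I$* is the least $\tau\in(l,r)$ such that the drops at points of $(l,\tau]$ add up to at least $W_P(I)/2$. We will only test this number and will not need its value.

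**Lemma 4.** *Suppose the entry functions of $P$ are known on $I$.*

*(a) Two evaluations of $P$ give $W_P(I)$. If it is positive, each test of the median $\tau$ takes at most one more evaluation.*

*(b) If $\tau\in J\subseteq I$ and $I'$ is a component of $I\setminus J$, then $W_P(I')\le W_P(I)/2$.*

**Proof.** The weight is obtained from evaluations to the right of $l$ and to the left of $r$. A test with $\mu\notin(l,r)$ is trivial. For $\mu\in(l,r)$ we have $\mu\le\tau$ if and only if $W_P([l,\mu))<W_P(I)/2$, which is decided by an evaluation to the left of $\mu$.

For (b), note that the interior of $I'$ lies in $(l,\tau)$ or in $(\tau,r)$. The drops in either of these intervals add up to at most $W_P(I)/2$. $\square$

We now arrange the nodes in a tree. With logarithms to base 2, let
$$M=1+\lfloor\log(n^2\Gamma)\rfloor,\qquad L=\lfloor\log n/\log(2M)\rfloor,\qquad K=\lceil n^{1/L}\rceil .$$
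Since $M=\Theta(\log n)$, we may assume that $n$ is large enough for $L\ge\log(2M)$. Then $2M\le n^{1/L}\le(2M)^{1+1/L}\le4M$. As $L\le M$, it follows that
$$2M\le K\le4M,\qquad n\le K^L\le(K+1)^L\le n(1+1/M)^L\le3n.\tag{4}$$

For $k=0,\dots,L$, cut $\{1,\dots,n\}$ from left to right into segments of $K^k$ nodes, of which the last may be shorter. These are the segments of *level* $k$. Under inclusion they form a tree in which every segment has at most $K$ children. The root has level $L$ and the leaves are single nodes.

Let $C$ be a segment with parent $P$ and with children $C_1,\dots,C_a$ from left to right, where $a=0$ on level $0$. The procedure below requires that $\theta\in I$, and that the entry functions of $P$ and the functions $F_u$ for $u\in P$ preceding $C$ are known on $I$.

**Procedure** $\mathrm{SOLVE}(C,I,\theta)$. Set $j=0$. While $j\le a$, make the following *attempt*. When $j>a$, return $I$.

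1. Compute $W_P(I)$. If it is zero, store the affine functions $F_v$, $v\in C$, found by the evaluations, and return $I$.
2. Let $\tau$ be the median of $P$ in $I$. If $j=0$, apply Lemma 3 to $C$, $P$, $I$ and $\tau$. If $j\ge1$, call $\mathrm{SOLVE}(C_j,I,\tau)$. Let $J$ be the resulting interval.
3. Decide with two tests whether $\theta\in J$. If so, *accept*: replace $I$ by $J$ and increase $j$ by one. If not, *reject*: discard the output of step 2, replace $I$ by the component of $I\setminus J$ that contains $\theta$, and leave $j$ unchanged.

The root is treated differently. Starting from $[0,\Lambda)$, it calls SOLVE on its children from left to right with the true target, and passes the interval returned by each call to the next. We count this as one call of level $L$, without rejections.

A call on $C$ uses the median of the parent of $C$, so that successive calls on siblings share one bound on the number of rejections.

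**Lemma 5.** *$\mathrm{SOLVE}(C,I,\theta)$ terminates. It returns a subinterval of $I$ that contains $\theta$ and on which all $F_v$, $v\in C$, are known.*

**Proof.** We use induction on the level. Within the call, the interval only shrinks and always contains $\theta$. So the functions known at the start, and those obtained in accepted attempts, remain known on it.

When $j\ge1$, these functions include the entry functions of $C$ and the $F_u$ for $u\in C_1\cup\dots\cup C_{j-1}$. Since also $\tau\in I$, the requirements of the recursive call are met. Thus $\tau\in J\subseteq I$ in every attempt that reaches step 3.

By Lemma 4(b), a rejection at least halves the positive integer $W_P(I)$. Hence there are at most $M$ rejections, and the call terminates. A return in step 1 is correct because the weight is zero. Otherwise an attempt has been accepted for every $j$. This gives all $F_v$ if $a\ge1$. On level $0$ we have $C=\{v\}$ and $F_v=E_v^C$. $\square$

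Let $N_k$ be the total number of calls of level $k$, including those whose results are later discarded. Let $R_k$ be the total number of rejections made in step 3 of these calls.

**Lemma 6.** *Both $N_k$ and $R_k$ are at most $Z_k=(K+1)^{L-k}$.*

**Proof.** Let $k\ge1$. A call of level $k$ makes at most $K$ calls whose results it accepts, and at most one further call per rejection. Therefore
$$N_{k-1}\le KN_k+R_k.\tag{5}$$

Fix one call on a segment $P$ of level $k$, and list in order the calls that it makes on children of $P$. Cut the list after every call whose result it rejects, and call the pieces *runs*. The number of runs is at most one more than the number of rejections made by the call on $P$.

Within a run, each call starts with the interval returned by the previous one. So the successive values of $I$, taken over all calls of the run, form a single nested sequence. All these calls use the weight $W_P$. Whatever their targets are, each of their rejections occurs at a weight of at least $1$ and at least halves it. The initial weight is at most $n^2\Gamma$, so the calls of a run make at most $M$ rejections together. This gives
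$$R_{k-1}\le M(N_k+R_k).\tag{6}$$

We have $N_L=1$ and $R_L=0$. If $N_k,R_k\le Z_k$, then (5) gives $N_{k-1}\le Z_{k-1}$, and (6) and (4) give $R_{k-1}\le2MZ_k\le Z_{k-1}$. $\square$

**Theorem 1.** *In the model of Section 2, let $\theta\in[0,\Lambda)$ be any target. With $O(\log^2T)$ tests of $\theta$ and $O(T\log^5T)$ further time we can find an interval $[l,r)\subseteq[0,\Lambda)$ that contains $\theta$ and on which all $F_v$ are known.*

**Proof.** Correctness follows from Lemma 5. Consider the calls of a level $k<L$, leaving out the work done inside their recursive calls. By Lemma 6 they make at most $(K+1)N_k+R_k\le(K+2)Z_k$ attempts. At most $N_k+R_k\le2Z_k$ of these have $j=0$.

Step 1 takes $O(K^{k+1}\log n)$ time. For $j=0$, step 2 takes $O(K^{k+1}\log^3n)$ time including its tests, by Lemmas 3 and 4(a). If $k\le L-2$, the target tested in step 3 is the median of a segment of level $k+2$, so this step takes $O(K^{k+2}\log n)$ time. By (4), the total for level $k$ is
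$$O\big(Z_kK^k\,(K^3\log n+K\log^3n)\big)=O(n\log^4n).$$
There are $L=O(\log n)$ such levels.

Testing a median never requires a test of another target. So the true target is tested only in step 3 on level $L-1$, at most $2(K+2)(K+1)=O(\log^2n)$ times. $\square$

We can now prove the main result. For a plan $\pi$, let $g(\pi)$ be the sum of the $g_i$ over its setups.

**Theorem 2.** *Consider a lot-sizing problem with arbitrary non-negative demands and costs, in which backlogging may be allowed. Let the setup costs be $f_i-\lambda g_i\ge0$ for $\lambda\in[0,\Lambda]$, with integers $|g_i|\le T^{O(1)}$, and let the plan $\pi$ be optimal for $\lambda=0$. In $O(T\log^5T)$ time we can compute*

- *the largest $\lambda'\in[0,\Lambda]$ for which $\pi$ is optimal, and*
- *a plan $\pi'$ that maximizes $g(\pi')$ among the plans that are optimal for $\lambda'$.*

*If $\lambda'<\Lambda$, then $g(\pi')>g(\pi)$ and $\pi'$ is optimal immediately to the right of $\lambda'$.*

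**Proof.** The cost of $\pi$ minus $V$ is a non-negative convex function that vanishes at $0$. So for $\mu\in[0,\Lambda]$ we have $\mu\le\lambda'$ exactly when $\pi$ costs $V(\mu)$. By Lemma 1 this is tested in $O(T\log T)$ time.

First test $\Lambda$. If $\lambda'<\Lambda$, apply Theorem 1 with target $\lambda'$. The function $V$ is affine on the resulting interval $[l,r)$. If $l<\lambda'$, it would agree with the cost of $\pi$ on $[l,\lambda']$ and hence on $[l,r)$, contrary to the definition of $\lambda'$. Thus $\lambda'=l$.

An evaluation to the right of $\lambda'$ gives $\pi'$, because the cost of any plan $\pi'$ has slope $-g(\pi')$. If $\lambda'<\Lambda$, then $\pi'$ is cheaper than $\pi$ just beyond $\lambda'$, so $g(\pi')>g(\pi)$. $\square$

Apart from $0$ and $\Lambda$, every parameter value used is the crossing point of two path lengths. For rational data all numbers therefore have polynomial size, and the algorithm is strongly polynomial.

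Several ingredients of this section have precedents. Schieber [12] used parametric search recursively, on parts of the network, to find shortest paths with a prescribed number of arcs in Monge graphs. His bound exceeds linear time by a superpolylogarithmic factor. Guessing with a median, so that every error halves the remaining possibilities, is the halving algorithm of on-line learning (see Littlestone [13]). Checking and rewinding at several scales is familiar from Schulman's work on noisy communication [14].

## 4. Improved algorithms and theoretical results

We first relate Theorem 2 to earlier algorithms. Then we examine how much of the structure found in [6] survives in the larger model.

### 4.1. Computing stability regions and other critical values

Richter [15] studied stability regions for stationary costs. Chand and Vörös [16] allowed non-stationary holding costs and also treated backlogging. Ganas and Papachristos [17] obtained stability regions with backlogging when demand and costs are constant. For general costs without backlogging, Van Hoesel and Wagelmans [18] varied one parameter at a time.

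For a common shift under general costs, one can use the method of Eisner and Severance [19]. It solves $O(T)$ lot-sizing problems and so takes $O(T^2\log T)$ time. For integer data bounded by $U$, bisection needs $O(\log(TU))$ lot-sizing problems. This is faster than our algorithm when $U$ is small, but it is not strongly polynomial. The fast parametric algorithms for Monge graphs [12,20], including the recent $O(n\log n)$ algorithm of Chi and Lian [21], depend on convexity of the cost in the number of arcs. Section 4.3 shows that this fails with speculative motives.

Applying Theorem 2 with $g\equiv1$ and with $g\equiv-1$ gives both ends of the stability interval in $O(T\log^5T)$ time. For $g\equiv-1$ no bound $\Lambda$ has to be supplied. An optimal plan with one setup stays optimal for all $\lambda\ge0$. Any other plan has stopped being optimal once $\lambda$ exceeds the original cost of a plan with one setup. Rates in $\{-1,0,1\}$ cover changes in any chosen sets of periods, such as a season.

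Theorem 1 also locates critical values without visiting the breakpoints that precede them. Let $g\equiv1$. Each of the following values $\theta$, if it lies in $[0,\Lambda)$, is found in $O(T\log^5T)$ time.

- *The reduction that brings the optimal cost down to a budget $z$.* Here $\mu\le\theta$ if and only if $V(\mu)\ge z$. We solve $V(\theta)=z$ on the final interval.
- *The least reduction for which some optimal plan has at least $k$ setups.* For $\mu>0$ we have $\mu\le\theta$ if and only if $-V^-(\mu)<k$. The value $\theta$ is the left end of the final interval.

### 4.2. Backlogging without speculative motives

In this subsection we assume that
$$p_i+h_i\ge p_{i+1}\quad\text{and}\quad p_{i+1}+b_i\ge p_i\qquad(1\le i<T).\tag{7}$$
The first condition is that of [6]. The second is its counterpart for backlogging, and it holds for the large $b_i$ used in Section 2 to forbid backlogs. Under (7), $x$ is non-increasing and $y$ is non-decreasing along the nodes of each parity.

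We write plans as sequences of nodes. Let $\mathrm{TC}(q)$ be the least cost at $\lambda=0$ of a plan with $q$ setups, and call a plan that attains it a *best $q$-plan*.

The argument below is the usual uncrossing of paths in Monge graphs; see [20] and in particular [21, Lemmas 4.3–4.5]. Those results assume that arc lengths are available in constant time. With backlogging, the cost of a block is itself a minimum over production periods. We avoid this minimization by uncrossing in the network of Section 2.

**Lemma 7.** *Assume (7). Let $u=(u_0,\dots,u_m)$ and $v=(v_0,\dots,v_{m'})$ be plans, and let $\rho$ be even with $0\le\rho\le m'-m$. Then*
$$u\wedge_\rho v=\big(\min(u_0,v_\rho),\dots,\min(u_m,v_{m+\rho}),\,v_{m+\rho+1},\dots,v_{m'}\big),$$
$$u\vee_\rho v=\big(v_0,\dots,v_{\rho-1},\,\max(u_0,v_\rho),\dots,\max(u_m,v_{m+\rho})\big)$$
*are plans with $m'-\rho$ and $m+\rho$ arcs, respectively. Together they cost no more than $u$ and $v$.*

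**Proof.** The nodes $u_s$ and $v_{s+\rho}$ have the same parity. Moreover, $\max(u_0,v_\rho)=v_\rho$ and $\min(u_m,v_{m+\rho})=v_{m+\rho}$. So both sequences increase strictly from $0$ to $n$ and alternate in parity.

For each $s<m$, the arcs $(u_s,u_{s+1})$ and $(v_{s+\rho},v_{s+\rho+1})$ are either retained or exchange their heads so that the smaller tail gets the smaller head. By (2), this does not increase their total length. The other arcs of $v$ are retained. $\square$

**Theorem 3.** *Assume (7). Then $\mathrm{TC}$ is convex on $\{1,\dots,T\}$. Furthermore, let $u$ be a best $q$-plan, and put $u_s=-\infty$ for $s<0$ and $u_s=+\infty$ for $s>2q$.*

*(a) If $q<T$, some best $(q+1)$-plan $v$ satisfies $u_{s-2}\le v_s\le u_s$ for all $s$. It can be chosen with $v_s=u_s$ on an initial part, $v_s=u_{s-2}$ on a final part, and both inequalities strict in between.*

*(b) If $q>1$, some best $(q-1)$-plan $v$ satisfies $u_s\le v_s\le u_{s+2}$ for all $s$.*

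**Proof.** For $1<q<T$, apply Lemma 7 with $\rho=2$ to a best $(q-1)$-plan and a best $(q+1)$-plan. Both resulting plans have $q$ setups, so $2\,\mathrm{TC}(q)\le\mathrm{TC}(q-1)+\mathrm{TC}(q+1)$.

If Lemma 7 is applied with $\rho\in\{0,2\}$ to best plans for two consecutive numbers of setups, it returns plans for the same two numbers. Both must again be best. Hence, for any best $(q+1)$-plan $v'$, the plan $v=u\vee_2(u\wedge_0v')$ is a best $(q+1)$-plan. Its nodes are $\max(u_{s-2},\min(u_s,v'_s))$, which gives the inequalities in (a). Similarly, for any best $(q-1)$-plan $v'$, the plan $(v'\vee_0u)\wedge_2u$ is best. Its nodes are $\min(u_{s+2},\max(u_s,v'_s))$, which proves (b).

To finish (a), take the largest $s$ with $v_s=u_s$. Up to this node the two plans have equally many arcs. As both plans are best, these parts have equal cost, and we replace the part of $v$ by that of $u$. Now take the smallest $s$ with $v_s=u_{s-2}$. It lies beyond the replaced part, and we replace the final part of $v$ in the same way. $\square$

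Part (a) extends the interlacing structure of [6, Theorem 1] to backlogging, and the convexity statement extends that of [6, Theorem 4]. To our recollection, [16] contains a convexity result with backlogging for its more restricted costs.

**Theorem 4.** *Assume (7). Given a best $q$-plan, best plans with $q+1$ and $q-1$ setups, where these exist, can be found in $O(T)$ time. Consequently, for $g\equiv1$ or $g\equiv-1$ the value $\lambda'$ of Theorem 2 can be computed in $O(T)$ time.*

**Proof.** By Theorem 3 we may restrict the node $v_s$ to a layer $Q_s$. It consists of the nodes with the parity of $s$ in $[u_{s-2},u_s]$ in the first case, and in $[u_s,u_{s+2}]$ in the second. Every node lies in at most two layers.

Let $A_s(t)$ be the least length of a path from $0$ to $t\in Q_s$ with one node in each of $Q_0,\dots,Q_s$. By (1),
$$A_{s+1}(t')=\beta_{t'}+\min_{t\in Q_s,\ t<t'}\{A_s(t)+\alpha_t+x_ty_{t'}\},\qquad t'\in Q_{s+1}.$$
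Scan $t'$ in increasing order and maintain the lower envelope of the lines $\xi\mapsto A_s(t)+\alpha_t+x_t\xi$ for those $t<t'$ with finite $A_s(t)$. The lines arrive in order of non-increasing slope, and the points $y_{t'}$ are non-decreasing. As in [6, Section 2], each line enters and leaves the envelope at most once, and the evaluation point only moves to the right. So a layer takes $O(|Q_s|+|Q_{s+1}|)$ time, and the total is $O(T)$.

An optimal plan with $q$ setups is a best $q$-plan. Put $\mathrm{TC}(0)=\mathrm{TC}(T+1)=\infty$. By convexity, the plan is optimal after a common reduction $\lambda$ exactly when
$$\mathrm{TC}(q)-\mathrm{TC}(q-1)\le\lambda\le\mathrm{TC}(q+1)-\mathrm{TC}(q).$$
This determines $\lambda'$ in both directions. At each finite end of this range, the corresponding neighbouring best plan is optimal as well. $\square$

Repeating this step gives all values $\mathrm{TC}(q)$ under (7) in $O(T^2)$ time, which is the bound obtained in [6] without backlogging.

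### 4.3. A lower bound with speculative motives

Assumption (7) cannot be dropped from Theorems 3 and 4.

**Theorem 5.** *With speculative motives, the following hold even without backlogging and for $g\equiv-1$.*

*(a) An algebraic computation tree that computes $\lambda'$, given a plan that is optimal for $\lambda=0$, has depth $\Omega(T\log T)$.*

*(b) For every $m\ge3$ there is an instance with $T=2m+1$ in which the numbers of setups of the plans optimal at $\lambda'$ are exactly $2$ and $m+1$. In particular, $\mathrm{TC}$ is not convex.*

**Proof.** Let $m\ge3$, $z_1,\dots,z_m\in[2,m]$ and $\Lambda=1$, and let all holding costs be zero. The horizon has three parts.

- Period 1 has $d=1$, $f=0$ and $p=m+1$.
- The next $m$ periods are called *offers*. The $i$th has $d=0$, $p=m+1-z_i$ and $f=z_i(z_i+1)/2-1>0$.
- The last $m$ periods have $d=1$, $f=0$ and unit costs $m,m-1,\dots,1$.

Let $\pi$ produce in period 1 and in each of the last $m$ periods. Consider the one among these last periods whose unit cost is $m-j$. Under $\pi$ its demand costs $m-j+\lambda$, including the setup. Producing it in an earlier period that is not an offer costs at least $m-j+1$, which is no cheaper. Producing it in offer $i$ saves $z_i-1+\lambda-j$.

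The periods with a positive saving form an initial stretch of the last $m$ periods, and it never pays to use more than one offer. Hence the cost of $\pi$ exceeds $V(\lambda)$ by $\max\{0,\max_i\sigma(z_i,\lambda)\}$, where
$$\sigma(z,\lambda)=\varphi(z-1+\lambda)-\frac{z(z+1)}2+1-\lambda,\qquad \varphi(\xi)=\sum_{j=0}^{m-1}\max(\xi-j,0).$$
Write $\{\xi\}$ for the fractional part of $\xi$. For $0\le\xi\le m$, direct summation gives
$$\varphi(\xi)=\frac{\xi(\xi+1)}2+\frac{\{\xi\}(1-\{\xi\})}2 .$$
Thus $\sigma(z,0)\le9/8-z<0$ and $\sigma(z,1)=\{z\}(1-\{z\})/2$. So $\pi$ is always optimal for $\lambda=0$, and $\lambda'=1$ if and only if all $z_i$ are integers.

A tree that computes $\lambda'$ therefore decides membership of $\{2,\dots,m\}^m$, with $O(m)$ extra steps to check the bounds on the $z_i$ and build the instance. By Ben-Or's theorem [22], deciding membership of a subset of $\mathbb R^m$ with $N$ connected components requires depth $\Omega(\log N)-O(m)$. Here $N=(m-1)^m$, which proves (a).

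For (b), take all $z_i=m-\frac12$. On $[\frac12,1]$ we then have $\sigma=\frac18-(m-1)(1-\lambda)$, so $\lambda'=1-1/(8(m-1))$. Since $\lambda'<1$, an optimal plan without an offer has the $m+1$ setups of $\pi$. Since $\lambda'>\frac12$, all $m$ savings are positive, so an optimal plan with an offer has two setups. Both kinds of plan are optimal at $\lambda'$. If $\mathrm{TC}$ were convex, every intermediate number of setups would be optimal too. $\square$

## 5. Concluding remarks

The stability interval for a common change of the setup costs can be computed in near-linear time, even with speculative motives and backlogging. In the general algorithm, the place of interlacing is taken by the fact that the distance functions are concave with small integer slopes.

Two questions remain open. The first is to close the gap between $\Omega(T\log T)$ and $O(T\log^5T)$. The second is whether the near-linear bound extends to arbitrary real rates $g_i$, which would include the proportional changes studied by Murphy and Soyster [23]. Our proof does not cover that case, because a real-valued weight can be halved many times without becoming zero.
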